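# Primal-Dual Spectral Representation for Learning Latent Trees from Conditional Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent tree models are a basic class of structured distributions, but learning them from samples is as hard as learning noisy parities once the edge matrices may be singular. For hidden Markov models, conditional queries are known to remove this obstacle. On a tree with $n$ leaves and $r$ hidden states, that result gives a running time of $r^{O(\log n)}$ in the most favorable token order, and an exponential one in general. In this paper we give a fully polynomial algorithm, TreeDICE, with no assumption on singular values, state probabilities or token order. It learns in total variation every distribution that has low rank across the cuts of a tree. The tree may be unknown, provided that its cuts lie in a given polynomial-size family, such as the intervals of the sequence. The algorithm uses a primal-dual spectral representation, similar to one in off-policy evaluation, and turns message passing into a sequence of linear programs. Its main new step adjusts each message against the measured errors of its sibling, so that merging two subtrees amplifies errors by a constant independent of the rank.

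## 1 Introduction

Tree-structured latent variable models are used in phylogenetics, signal processing and language modeling, and they underlie structured probabilistic circuits and tree tensor networks. Inference in these models is easy, but learning is not. Polynomial-time learners for general state spaces require well-conditioned edge matrices, and without such a condition even a chain can encode noisy parities (Mossel and Roch, 2005).

Kakade et al. (2023) proposed to bypass this barrier with *conditional queries*, in which the learner submits a prefix and sees a random continuation. Liu and Moitra (2025) then showed that such queries suffice to learn every hidden Markov model (HMM). More generally, their algorithm is polynomial in the *sequential rank*, the largest rank of the probability matrix between prefixes and suffixes.

A small tree model can have a very large sequential rank. Random palindromes have exponential sequential rank, and some tree models have sequential rank $r^{\Omega(\log n)}$ in every token order (Section 5). Working on the tree directly raises another difficulty. On a chain, an approximate message is multiplied by an operator selected by an observed token. On a tree, two approximate messages are multiplied together, and each can amplify the error of the other. This leads to the question:

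> *Can **arbitrary** latent tree models be learned from conditional queries in **fully polynomial** time?*

Here "arbitrary" means that edge matrices may be singular and hidden states may be rare. "Fully polynomial" means polynomial jointly in the length, the number of hidden states, the alphabet size and the inverse accuracy. To our knowledge, the question was open even for a known tree.

We answer it positively, using a representation similar to one that Hu et al. (2024) developed for off-policy evaluation. They factor a transition kernel relative to the data distribution. The distribution correction ratio then becomes linear in a spectral feature, and its estimation becomes a bilinear saddle-point problem. We apply a factorization of the same form to every cut of a tree.

**Contributions.**

- We prove that every distribution of rank $r$ across the cuts of a tree can be learned from conditional queries in fully polynomial time (Theorem 6). This covers all latent tree models of known topology, and latent-variable graphical models with a given tree decomposition of bounded width.
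- The learner needs only a family of candidate cuts. With the family of intervals, it has the same input and oracle as the algorithm of Liu and Moitra (2025), and it learns every distribution that has low rank along some *unknown* bracketing of the sequence.
- We show how to multiply two approximate messages with constant error amplification in $\ell_1$ (Lemma 5). This is the step that removes the factor $r^{\log n}$.

### 1.1 Related Work

**Learning Latent Trees from Samples.** Cryan et al. (2001) learn all two-state models, and Mossel and Roch (2005) learn nonsingular models with more states. Both allow an unknown topology. The guarantees of spectral methods depend on smallest singular values (Hsu et al., 2012; Parikh et al., 2011).

**Learning from Queries.** Weighted tree automata can be learned from exact values and equivalence queries (Habrard and Oncina, 2006; Marušić and Worrell, 2015), where numerical stability is not an issue. With sampled answers, Kakade et al. (2023) learn HMMs under a fidelity condition. The closest work is that of Liu and Moitra (2025), who remove this condition using projections in relative entropy. We borrow three devices from these two papers: representing a conditional distribution by sampled ones, simulating a nearby distribution with known probabilities, and subsampling $\ell_1$ norms. Golowich et al. (2025) study a different assumption on chains, low logit rank.

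**Tensor Networks and Spectral Representation.** Cross approximation reconstructs a hierarchical tensor from selected entries (Ballani et al., 2013). The error analysis of Savostyanov (2014) along a balanced tree loses a rank-dependent factor at each level. Tree tensor network states can be learned from quantum copies (Cedillo Vayson de Pradenne and Cotler, 2026; Cohen, 2026), where both the access model and the geometry differ from ours. Our representation resembles, and our terminology follows, that of Hu et al. (2024), who build on distribution correction estimation, or DICE (Nachum et al., 2019).

## 2 Preliminaries

**Notations.** Let $\mathbb P$ be a distribution on $\Sigma^n$, where $\Sigma$ is finite and $n\ge2$. Write $x_I$ for the restriction of a string to $I\subseteq[n]$. Let $\operatorname{rk}(I)$ be the rank of the matrix $[\mathbb P(x_I,x_{[n]\setminus I})]$. Total variation distance is half the $\ell_1$ distance.

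**Hierarchically Low-Rank Distributions.** A *hierarchy* on a set is a binary tree of subsets. Its root is the whole set, its leaves are the singletons, and every internal node is the disjoint union of its two children.

**Assumption 1 (hierarchical rank).** The learner is given $r$ and a family $\mathcal C$ of subsets of $[n]$. There is a hierarchy $\mathcal H\subseteq\mathcal C$ on $[n]$, possibly unknown, with $\operatorname{rk}(I)\le r$ for all $I\in\mathcal H$.

**Conditional Queries.** The learner may submit a prefix $x_{<t}$ and receive an independent token drawn from $p(\cdot\mid x_{<t})$, the next-token distribution of $\mathbb P$. On prefixes of probability zero, $p$ is an arbitrary distribution. A sample from any marginal of $\mathbb P$ costs at most $n$ queries. The goal is a model $\hat{\mathbb P}$ close to $\mathbb P$ that can be evaluated and sampled *without further queries*.

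**Shallow Hierarchies.** We learn each next-token distribution separately. Fix $t\in\{2,\dots,n\}$ and let $P$ be the marginal of $\mathbb P$ on $[t]$. For $U\subseteq[t]$, write $P_U$ for its marginal and $\bar U=[t]\setminus U$. Define the candidate sets
$$\mathcal U_t=\{(I\setminus J)\cap[t-1]: I\in\mathcal C,\ J\in\mathcal C\cup\{\emptyset\}\}\setminus\{\emptyset\}.$$

The next lemma, proved in Appendix A, is a form of classical tree balancing (Brent, 1974; Miller and Reif, 1985).

**Lemma 1.** *There is a hierarchy $\mathcal B_t\subseteq\mathcal U_t$ on $[t-1]$, of height at most $H:=3\lceil\log_{3/2}n\rceil$, such that $[P(x_U,x_{\bar U})]$ has rank at most $R:=r^3$ for every $U\in\mathcal B_t$.*

The hierarchy $\mathcal B_t$ is used only in the analysis.

## 3 TreeDICE: Learning with a Primal-Dual Spectral Representation

We first show that conditioning on a block of tokens is described by a bounded vector of coefficients. We then explain how to estimate the quantities involved, and how to compute the coefficients of a block from those of its two parts.

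### 3.1 Primal-Dual Spectral Representation

For $x$ and $w$ in the supports of $P_U$ and $P_{\bar U}$, define the *correction ratio*
$$\zeta_U(x,w)=\frac{P(x,w)}{P_U(x)P_{\bar U}(w)}.$$
It reweights the data distribution of the context $w$ into the conditional distribution $P(w\mid x)$.

Draw *anchors* $z_U^1,\dots,z_U^m$ independently from $P_U$, and put
$$g_U(w)=\big(\zeta_U(z_U^i,w)\big)_{i\in[m]},\qquad \Omega=[-1,1]^m.$$
Call $x$ *covered* if some $\omega_U^\star(x)\in\Omega$ satisfies $\zeta_U(x,\cdot)=\omega_U^\star(x)^\top g_U(\cdot)$, or equivalently
$$P(\cdot\mid x)=\sum_i\omega_U^\star(x)_i\,P(\cdot\mid z_U^i).\tag{1}$$

**Lemma 2.** *Suppose that $[P(x_U,x_{\bar U})]$ has rank at most $R$. Then $\zeta_U(x,w)=\langle\phi(x),\mu(w)\rangle$ for a primal feature $\phi$ and a dual feature $\mu$ in $\mathbb R^R$. Moreover:*

1. $\mathbb E_P[\zeta_U]\le R$.
2. *Over the anchors and an independent $x\sim P_U$, the probability that $x$ is not covered is at most $2R/(m+1)$.*

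*Proof.* The matrix $P(x,w)/\sqrt{P_U(x)P_{\bar U}(w)}$ represents conditional expectation between $L^2$ spaces, so its singular values $\sigma_j$ are at most one. Its singular value decomposition gives the features, and $\mathbb E_P[\zeta_U]=\sum_j\sigma_j^2\le R$.

Let $\Lambda=\sum_i\phi(z_U^i)\phi(z_U^i)^\top$. Suppose that $\phi(x)$ lies in the range of $\Lambda$ and that $s:=\phi(x)^\top\Lambda^+\phi(x)\le1$. The weights
$$\omega_U^\star(x)_i=\phi(z_U^i)^\top\Lambda^+\phi(x)$$
have squared Euclidean norm $s$ and satisfy $\sum_i\omega_U^\star(x)_i\phi(z_U^i)=\phi(x)$. Hence $x$ is covered.

Otherwise the leverage score $\phi(x)^\top(\Lambda+\phi(x)\phi(x)^\top)^+\phi(x)$ equals either $1$ or $s/(1+s)>1/2$. The leverage scores of the $m+1$ exchangeable vectors sum to at most $R$, which proves the second claim. ∎

For a split $U=A\sqcup B$, we also use
$$\rho(a,b)=\frac{P_U(a,b)}{P_A(a)P_B(b)},\qquad \zeta_{A,B}(a,b,w)=\frac{P(a,b,w)}{P_A(a)P_B(b)P_{\bar U}(w)}.$$
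Where $\rho>0$, we have $\zeta_{A,B}=\rho\,\zeta_U$. Subscripts $a,b,x,w$ on an expectation always denote *independent* draws from $P_A,P_B,P_U,P_{\bar U}$.

**Corollary 3.** *If $U\in\mathcal B_t$ has children $A,B$, then $\mathbb E_{x,w}[\zeta_U^{3/2}]\le R$ and $\mathbb E_{a,b,w}[\zeta_{A,B}^{3/2}]\le R$.*

*Proof.* The two expectations equal $\mathbb E_P[\zeta_U^{1/2}]$ and $\mathbb E_P[(\rho\zeta_U)^{1/2}]$. The matrix $[P_U(a,b)]$ is obtained by summing columns of $[P(x_A,x_{\bar A})]$, so it has rank at most $R$. Lemma 2 applied to $P_U$ gives $\mathbb E_P[\rho]\le R$. Both bounds follow from Cauchy–Schwarz. ∎

Thus independent samples suffice both to represent a typical block and to test the representation, however small the nonzero singular values are.

A *message map* is a function $\omega_U:\Sigma^U\to\Omega$. Its pointwise and average errors are
$$e_U(x)=\mathbb E_w\big|\omega_U(x)^\top g_U(w)-\zeta_U(x,w)\big|=\Big\|\sum_i\omega_U(x)_iP(\cdot\mid z_U^i)-P(\cdot\mid x)\Big\|_1,\qquad \mathcal E_U=\mathbb E_x[e_U(x)].$$

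### 3.2 Estimating the Representation

The features $\phi$ and $\mu$ are never computed. The algorithm works through two subroutines.

1. **Ratio estimation.** The subroutine $\mathrm{Ratio}$ estimates $\zeta_U$ or $\zeta_{A,B}$ at a given point from conditional queries. It is described in Appendix B.
2. **Sketching.** A random vector $Z$ built from ratios defines a seminorm $\|y\|_Z=\mathbb E|y^\top Z|$. To *sketch* $Z$, draw $N$ fresh copies of its arguments, evaluate the ratios with $\mathrm{Ratio}$, and store the resulting vectors $\hat Z_1,\dots,\hat Z_N$. The sketched seminorm is
$$\|y\|_{\hat Z}=\frac1N\sum_k|y^\top\hat Z_k|=\max_{Q\in[-1,1]^N}\frac1N\sum_kQ_k\,y^\top\hat Z_k.$$

Minimizing a sum of sketched seminorms over $\Omega$ is a bilinear saddle-point problem, and hence a linear program.

### 3.3 TreeDICE

Suppose that $U=A\sqcup B$ and that the maps $\omega_A,\omega_B$ have been built. Define
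$$G(w)=\big(\zeta_{A,B}(z_A^i,z_B^j,w)\big)_{i,j},\qquad \psi(a,w)=\big(\zeta_{A,B}(a,z_B^j,w)\big)_j,$$
$$\Delta(a,w)=G(w)^\top\omega_A(a)-\psi(a,w).$$
The vector $\Delta$ records the error of $\omega_A$ against each anchor of $B$. It can be measured during training, while queries are available.

The obvious estimate of $\zeta_{A,B}(a,b,w)$ is $\omega_A(a)^\top G(w)\omega_B(b)$. Its error contains $\omega_B(b)^\top\Delta(a,w)$. Since $\omega_B(b)$ is a signed vector, a direct bound on this term loses a factor polynomial in the rank at every level. We therefore first move $\omega_B(b)$ to a nearby vector that interacts weakly with $\Delta$.

Given sketches of $\psi$, of $\Delta$ and of the concatenated vector $(G,g_U)$, the *merged map* $\omega^{A,B}$ processes $x=(a,b)$ in three steps.

1. **Align.** Compute
$$y(b)\in\arg\min_{y\in\Omega}\ \|y-\omega_B(b)\|_{\hat\psi}+\|y\|_{\hat\Delta}.\tag{2}$$
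2. **Multiply.** Let $(\hat G_k,\hat g_k)_{k\in[N]}$ be the third sketch, and put $f_k=\omega_A(a)^\top\hat G_k\,y(b)$. Set $\bar f=f/(\frac1N\sum_k|f_k|)$, with $\bar f=0$ if $f=0$.
3. **Project.** Compute
$$\omega\in\arg\min_{\omega\in\Omega}\ \frac1N\sum_k|\omega^\top\hat g_k-\bar f_k|.\tag{3}$$
Return $\omega$ with each entry rounded toward zero to a multiple of $\lambda/m$, where $\lambda$ is an accuracy parameter.

Ties are broken by a fixed deterministic solver. Program (2) has the form of Peetre's $K$-functional from interpolation theory (Bergh and Löfström, 1976).

> **Algorithm 1: TreeDICE**
>
> Estimate the law of the first token to $\ell_1$ error $\lambda$. Then, for each $t=2,\dots,n$:
>
> 1. Draw $m$ anchors for each $U\in\mathcal U_t$, independently across sets.
> 2. For each singleton $U$, let $\omega_U(x)$ be the indicator vector of the first anchor equal to $x$, or zero if there is none.
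> 3. Process the other $U\in\mathcal U_t$ in order of increasing size.
>    - For each ordered split $U=A\sqcup B$ with $A,B\in\mathcal U_t$, build the three sketches that define $\omega^{A,B}$.
>    - Estimate the error of each $\omega^{A,B}$ by sketching the scalar $\omega^{A,B}(x)^\top g_U(w)-\zeta_U(x,w)$.
>    - Let $\omega_U$ be the map with the smallest estimate, or zero if $U$ has no split.
> 4. For $U=[t-1]$, estimate each $p(\cdot\mid z_U^i)$ by a vector $\tilde p_i$, to $\ell_1$ error $\lambda/m$. Define $\hat p(\cdot\mid x)$ as an $\ell_1$-nearest probability vector to $\sum_i\omega_U(x)_i\tilde p_i$.
>
> Return $\hat{\mathbb P}(x)=\prod_t\hat p(x_t\mid x_{<t})$.

## 4 Theoretical Guarantee

**Estimation Error.** The marginal of a block is not directly available from prefix queries, since the block may be interleaved with its complement. Low rank nevertheless makes it estimable in any token order.

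**Lemma 4.** *Let $U\in\mathcal B_t$ have children $A,B$, and let $\alpha,\beta\in(0,1)$. Suppose that the arguments of $\zeta_U$ or $\zeta_{A,B}$ are drawn independently from their marginals. Then $\mathrm{Ratio}$ has additive error at most $\alpha$ with probability at least $1-\beta$. On every input it runs in time $\operatorname{poly}(n,|\Sigma|,R,1/\alpha,1/\beta)$.*

**Merging Error.** Call a sketch *accurate* if $\big|\|y\|_{\hat Z}-\|y\|_Z\big|\le\lambda\|y\|_\infty$ for all $y$.

**Lemma 5.** *Let $\lambda\le1/2$. Suppose that the three sketches of a split $U=A\sqcup B$ are accurate, and that the uncovered strings have mass at most $\lambda$ under each of $P_U$ and $P_B$. Then the average error of $\omega^{A,B}$ is at most*
$$4\mathcal E_A+8\mathcal E_B+45\lambda.$$

**Theorem 6 (Main Theorem).** *Let $\varepsilon,\delta\in(0,1)$. Under Assumption 1, TreeDICE with the parameters in Appendix C uses*
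$$\operatorname{poly}(n,r,|\Sigma|,|\mathcal C|,1/\varepsilon,1/\delta)$$
*conditional queries and time. With probability at least $1-\delta$, its output satisfies $\mathrm{TV}(\hat{\mathbb P},\mathbb P)\le\varepsilon$. All next-token probabilities of $\hat{\mathbb P}$ can be computed in polynomial time without queries.*

*Proof sketch.* With high probability, the anchors and sketches used along $\mathcal B_t$ satisfy the hypotheses of Lemma 5. At each node of $\mathcal B_t$, the selected map is almost as good as the one built from that node's children. The error therefore grows by a factor of at most $12$ per level, plus $O(\lambda)$. Since $12^H=O(n^{19})$, an inverse-polynomial $\lambda$ suffices. The full proof is in Appendix C. ∎

The theorem also tolerates inverse-polynomial misspecification in total variation; see the remark that closes Appendix C.

## 5 Applications

**Corollary 7.** *The following can be learned from conditional queries, with no condition on their parameters, in time polynomial in $n,r,|\Sigma|,1/\varepsilon,1/\delta$ and the size of the given structure:*

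1. *Latent tree models with $r$ states per hidden vertex and known topology, in any token order.*
2. *Such models with unknown topology, if the leaves of each subtree occupy consecutive positions.*
3. *Marginals of graphical models with at most $q$ states per variable and a given tree decomposition of width $k$, where $r=q^{k+1}$.*

*Proof.* Root the tree and make it binary by successively grouping the children of each vertex. Every resulting set of leaves is independent of its complement given one hidden vertex, so it has rank at most $r$. For the first claim, let $\mathcal C$ be this hierarchy. For the second, group adjacent children and let $\mathcal C$ be all intervals. For the third, attach each observed variable as a leaf to one bag containing it, discard branches without such leaves, and condition on bags in place of hidden vertices. ∎

Theorem 6 does not require a nonnegative latent representation. For example, it covers Born distributions of tree tensor networks with bond dimension $\chi$, whose internal cuts have rank at most $\chi^2$.

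**Comparison with Sequential Rank.** A uniformly random palindrome of even length has rank at most $|\Sigma|$ on a hierarchy of nested intervals, while its sequential rank is $|\Sigma|^{n/2}$.

If the order can be chosen, a depth-first traversal that visits larger subtrees first gives sequential rank $r^{O(\log n)}$. No order does better in general. Take a complete ternary tree of depth $D$, give its edges independent uniform labels in $[q]$, and let the token at each vertex list its incident labels. This distribution has hierarchical rank at most $r=q^4$.

In any order, some proper prefix cuts at least $D$ edges. Indeed, the path between the first and last vertices crosses every proper prefix cut and avoids one of the three subtrees of the root, so induction applies to that subtree. Across this cut the probability matrix is block diagonal with at least $q^D=r^{\Omega(\log n)}$ nonzero blocks.

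## 6 Conclusion

Conditional queries suffice to learn latent tree models in fully polynomial time without nondegeneracy assumptions. The spectral representation supplies bounded messages that can be tested on samples, and the alignment program makes their products stable.

The result has three limitations. The polynomial has large degree, which we have not tried to reduce. The output is an autoregressive model that solves linear programs, not a latent tree. Finally, a topology that is entirely unknown and unrelated to the token order is not covered, since it gives no polynomial-size candidate family.

## References

- J. Ballani, L. Grasedyck, M. Kluge. Black box approximation of tensors in hierarchical Tucker format. *Linear Algebra Appl.*, 2013.
- J. Bergh, J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.
- R. Brent. The parallel evaluation of general arithmetic expressions. *J. ACM*, 1974.
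- C. Cedillo Vayson de Pradenne, J. Cotler. Proper agnostic learning of matrix product states and tree tensor networks. arXiv:2609.30148, 2026.
- O. I. Cohen. Learning the topology of tree tensor networks with optimal copy complexity. arXiv:2611.38807, 2026.
- M. Cryan, L. A. Goldberg, P. W. Goldberg. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM J. Comput.*, 2001.
- R. Fung, K.-C. Chang. Weighing and integrating evidence for stochastic simulation in Bayesian networks. *UAI*, 1989.
- N. Golowich, A. Liu, A. Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892, 2025.
- A. Habrard, J. Oncina. Learning multiplicity tree automata. *ICGI*, 2006.
- D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.*, 2012.
- Y. Hu, T. Chen, N. Li, K. Wang, B. Dai. Primal-dual spectral representation for off-policy evaluation. arXiv:2410.17538, 2024.
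- S. Kakade, A. Krishnamurthy, G. Mahajan, C. Zhang. Learning hidden Markov models using conditional samples. *COLT*, 2023.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- A. Liu, A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025. arXiv:2411.07536.
- I. Marušić, J. Worrell. Complexity of equivalence and learning for multiplicity tree automata. *JMLR*, 2015.
- G. Miller, J. Reif. Parallel tree contraction and its application. *FOCS*, 1985.
- E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.
- O. Nachum, Y. Chow, B. Dai, L. Li. DualDICE: Behavior-agnostic estimation of discounted stationary distribution corrections. *NeurIPS*, 2019.
- A. Parikh, L. Song, E. Xing. A spectral algorithm for latent tree graphical models. *ICML*, 2011.
- D. Savostyanov. Quasioptimality of maximum-volume cross interpolation of tensors. *Linear Algebra Appl.*, 2014.

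# Appendix

## A Shallow Hierarchies

*Proof of Lemma 1.* Call $I\setminus J$ a *piece* if $I\in\mathcal H$, $J\in\mathcal H\cup\{\emptyset\}$ and $J\subsetneq I$. We show that at most three levels of binary splits break a piece of size $s\ge2$ into pieces of size at most $2s/3$.

Suppose first that $J=\emptyset$. Descend from $I$ through larger children until first reaching a set $I'$ with $|I'|\le2s/3$. Then $|I'|>s/3$, so the split into $I'$ and $I\setminus I'$ works.

Otherwise let $I=I_0\supset I_1\supset\dots\supset I_k=J$ be the path in $\mathcal H$. Let $j$ be the least index with $|I\setminus I_j|>s/2$. Split the piece into $I\setminus I_j$ and $I_j\setminus J$. Then split the former into $I\setminus I_{j-1}$ and $I_{j-1}\setminus I_j$. Skip any split with an empty part. The sets $I_j\setminus J$ and $I\setminus I_{j-1}$ have size at most $s/2$. The set $I_{j-1}\setminus I_j$ belongs to $\mathcal H$, so it is a singleton or can be split as in the first case.

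Starting from $[n]$, this gives a hierarchy of pieces of height at most $H$. Intersecting its nodes with $[t-1]$ and deleting empty and repeated sets gives $\mathcal B_t$.

It remains to bound the ranks. Complementary sets have equal rank. For disjoint $X,Y$ we have $\operatorname{rk}(X\cup Y)\le\operatorname{rk}(X)\operatorname{rk}(Y)$, because every slice of $\mathbb P$ over $X\cup Y$ lies in the tensor product of the two column spaces.

Let $U=(I\setminus J)\cap[t-1]$ and $U'=I\setminus(J\cup\{t\})$. The complement of $U'$ in $[n]$ is the disjoint union of $[n]\setminus I$, $J$ and possibly $\{t\}$. Hence $\operatorname{rk}(U')\le r^3$. Finally, $U'\cap[t]=U$, and summing out the coordinates after $t$ cannot increase the rank. ∎

## B Estimation Methods and Their Error Bounds

### B.1 Ratio Estimation

**Method.** The input is a string $x\in\Sigma^t$ and a partition of $[t]$ into two or three blocks $V$. The target is $\zeta(x)=P(x)/\prod_VP_V(x_V)$.

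For each prefix, let $\tilde p$ be the empirical distribution of $N_0$ queries. It is computed when first needed and then stored for the rest of the call. These kernels define a distribution $\tilde P$ on $\Sigma^t$ that is independent of $x$. Write
$$\pi_V(x)=\prod_{s\in V}\tilde p(x_s\mid x_{<s}),\qquad\text{so that}\qquad \tilde P=\pi_V\pi_{\bar V}.$$

We estimate each marginal by likelihood weighting (Fung and Chang, 1989). Scan the positions in order, fixing those in $V$ to $x_V$ and sampling the others from $\tilde p$. This produces a context $w$ with probability $\pi_{\bar V}(x_V,w)$. Let $\hat P_V(x_V)$ be the average of $\pi_V(x_V,w)$ over $N_1$ independent scans.

The subroutine returns $\tilde P(x)/\prod_V\hat P_V(x_V)$, or zero if the denominator vanishes.

**Error Bound.**

*Proof of Lemma 4.* Let $\eta=\|\tilde P-P\|_1$. An empirical distribution has expected $\ell_1$ error at most $\sqrt{|\Sigma|/N_0}$, so Lemma 10 gives $\mathbb E[\eta]\le n\sqrt{|\Sigma|/N_0}$.

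Condition on $\tilde P$ and fix a block $V$. Either $V$ or $\bar V$ is in $\mathcal B_t$, so $\mathbb E_P[\zeta_V]\le R$. For $x_V\sim P_V$ and one scan, put $Y=\pi_V(x_V,w)/P_V(x_V)$. Then $\mathbb E[Y\mid x_V]=\tilde P_V(x_V)/P_V(x_V)$, and for $M>0$,
$$\mathbb E[Y\mathbf 1\{Y>M\}]=\sum_{x:\,P_V(x_V)>0}\tilde P(x)\,\mathbf 1\{Y(x)>M\}.$$

The set $\{\tilde P>2P\}$ has $\tilde P$-mass at most $\eta$. On the set $T=\{0<\tilde P\le2P\}$ we have $Y\le2\zeta_VP_{\bar V}/\pi_{\bar V}$. By Cauchy–Schwarz,
$$\sum_{T}\tilde P\sqrt Y\le\Big(\sum_T2\tilde P\zeta_V\Big)^{1/2}\Big(\sum_T\pi_VP_{\bar V}\Big)^{1/2}\le2\sqrt R,$$
where we used $\sum_{x_V}\pi_V(x_V,w)=1$ for every $w$. Therefore
$$\mathbb E[Y\mathbf 1\{Y>M\}]\le\eta+2\sqrt{R/M}.$$

Split each $Y$ into $Y\mathbf 1\{Y\le M\}$ and $Y\mathbf 1\{Y>M\}$. Given $x_V$, the average of the first parts has standard deviation at most $M/\sqrt{N_1}$. The second parts contribute at most twice their mean to the expected deviation. The bias $|\tilde P_V/P_V-1|$ has mean at most $\eta$. Taking $M=N_1^{1/3}$ and averaging over $\tilde P$ gives
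$$\mathbb E\Big|\frac{\hat P_V(x_V)}{P_V(x_V)}-1\Big|\le\tau:=3\,\mathbb E[\eta]+5\sqrt R\,N_1^{-1/6}.$$

Since the blocks of $x$ are independent, we also have
$$\mathbb E[\zeta(x)]=1,\qquad \mathbb E\,\frac{|\tilde P(x)-P(x)|}{\prod_VP_V(x_V)}\le\tau.$$

Put $\theta=5\tau/\beta$ and apply Markov's inequality at most five times. With probability at least $1-\beta$, we have $\zeta(x)\le5/\beta$, and the output equals $(\zeta(x)+\xi_0)/\prod_V(1+\xi_V)$ with all $|\xi_0|,|\xi_V|\le\theta$. For $\theta\le1/10$, its error is at most
$$4\theta\zeta(x)+2\theta\le110\,\tau/\beta^2.$$
Polynomial values of $N_0$ and $N_1$ make $\tau\le\alpha\beta^2/110$, which also ensures $\theta\le1/10$. ∎

### B.2 Sketching

Fix an order on the children of each internal node $U\in\mathcal B_t$. Call a sketch *relevant* if it is one of the three sketches for that split of $U$, or if it estimates the error of any split of $U$.

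Let $K=m(m+1)$. Each coordinate of a relevant vector $Z$ is a combination of ratios with coefficients in $[-1,1]$, and all coordinates together contain at most $K$ ratio terms. Each term has independent arguments and satisfies the hypotheses of Corollary 3 and Lemma 4. This holds even when we estimate the error of an incorrect split, since that sketch involves only $\zeta_U$ and a map with values in $\Omega$.

**Lemma 8.** *If $\mathrm{Ratio}$ is run with $\alpha=\lambda/(2K)$, a relevant sketch fails to be accurate with probability at most $8KRN^{-1/3}/\lambda+NK\beta$.*

*Proof.* Let $Z_1,\dots,Z_N$ be the vectors obtained with exact ratios. Given everything drawn before the sketch, they are independent copies of $Z$. For independent random signs $\sigma_k$ and each coordinate $j$,
$$\mathbb E\Big|\sum_k\sigma_kZ_{k,j}\Big|\le\mathbb E\Big(\sum_kZ_{k,j}^2\Big)^{1/2}\le\mathbb E\Big(\sum_k|Z_{k,j}|^{3/2}\Big)^{2/3}\le N^{2/3}\big(\mathbb E|Z_{1,j}|^{3/2}\big)^{2/3},$$
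where the expectations include the anchors. Minkowski's inequality and Corollary 3 give $\sum_j(\mathbb E|Z_{1,j}|^{3/2})^{2/3}\le KR$. Applying Lemma 11 conditionally, we obtain
$$\mathbb E\sup_{\|y\|_\infty\le1}\Big|\frac1N\sum_k|y^\top Z_k|-\|y\|_Z\Big|\le4KRN^{-1/3}.$$
By Markov's inequality, the supremum exceeds $\lambda/2$ with probability at most $8KRN^{-1/3}/\lambda$.

Except with probability $NK\beta$, every ratio is estimated to within $\alpha$. Replacing $Z_k$ by $\hat Z_k$ then changes the average by at most $K\alpha=\lambda/2$. Homogeneity extends the bound to all $y$. ∎

## C Complexity Guarantee

We bound the error of alignment, then that of projection, and finally combine the bounds along the hierarchy.

**Alignment Error.** Let $F_{a,b}(w)=\omega_A(a)^\top G(w)\,y(b)$.

**Lemma 9.** *If the sketches of $\psi$ and $\Delta$ are accurate, then*
$$\mathbb E_{a,b,w}\Big[\mathbf 1\{b\text{ covered}\}\,\big|F_{a,b}(w)-\zeta_{A,B}(a,b,w)\big|\Big]\le\mathcal E_A+2\mathcal E_B+6\lambda.$$

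*Proof.* We use the two identities
$$\zeta_{A,B}(a,b,w)=\frac{P(a,w\mid b)}{P_A(a)P_{\bar U}(w)}=\frac{P(b,w\mid a)}{P_B(b)P_{\bar U}(w)}.\tag{4}$$
Define
$$c(b)=\mathbb E_{a,w}\Big|\sum_i\omega_A(a)_i\,\zeta_{A,B}(z_A^i,b,w)-\zeta_{A,B}(a,b,w)\Big|.$$
The second identity in (4) gives $\mathbb E_b[c(b)]=\mathcal E_A$.

Fix a covered $b$, and write $y=y(b)$ and $y^\star=\omega_B^\star(b)$. By (1) and the first identity in (4),
$$\zeta_{A,B}(a,b,w)=\psi(a,w)^\top y^\star$$
for every $a$ in the support of $P_A$, including the anchors. It follows that
$$\|y^\star\|_\Delta=c(b),\qquad \|y^\star-\omega_B(b)\|_\psi=e_B(b).$$

The sketched objective in (2) is within $3\lambda$ of the exact one throughout $\Omega$. Since $y^\star$ is feasible,
$$\|y-\omega_B(b)\|_\psi+\|y\|_\Delta\le e_B(b)+c(b)+6\lambda.\tag{5}$$

By the definition of $\Delta$,
$$F_{a,b}(w)-\zeta_{A,B}(a,b,w)=\Delta(a,w)^\top y+\psi(a,w)^\top(y-y^\star).$$
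The vector $y$ depends on neither $a$ nor $w$. Therefore
$$\mathbb E_{a,w}\big|F_{a,b}(w)-\zeta_{A,B}(a,b,w)\big|\le\|y\|_\Delta+\|y-\omega_B(b)\|_\psi+e_B(b)\le c(b)+2e_B(b)+6\lambda,$$
where the last step is (5). Averaging over covered $b$ proves the lemma. ∎

**Projection Error.**

*Proof of Lemma 5.* For $v\in\mathbb R^N$, write $|v|_N=\frac1N\sum_k|v_k|$. Write $\hat g\omega=(\omega^\top\hat g_k)_k$. Fix $x=(a,b)$ in the support of $P_U$, and let $\rho=\rho(a,b)>0$. Let $\omega$ solve (3), and let $e(x)$ be the pointwise error after rounding. Rounding changes this error by at most $\lambda$, since each $P(\cdot\mid z_U^i)$ has norm one.

We first give a bound that always holds. Zero is feasible in (3) and $|\bar f|_N\le1$, so $|\hat g\omega|_N\le2$. Accuracy of the third sketch then yields
$$e(x)\le(2+\lambda)+1+\lambda\le4.\tag{6}$$

Now suppose that $x$ is covered. Put
$$u=\hat g\,\omega_U^\star(x),\qquad D(x)=\mathbb E_w\big|F_{a,b}(w)/\rho-\zeta_U(x,w)\big|.$$
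Apply accuracy to the coefficient vector $(\omega_A(a)y(b)^\top/\rho,\,-\omega_U^\star(x))$, whose entries are at most $1+1/\rho$ in absolute value. This gives
$$|f/\rho-u|_N\le D':=D(x)+\lambda(1+1/\rho).$$

Since $\mathbb E_w[\zeta_U(x,w)]=1$, accuracy also gives $\big||u|_N-1\big|\le\lambda$. Hence
$$|\bar f-f/\rho|_N\le\big|1-|f/\rho|_N\big|\le D'+\lambda,$$
and so $|\bar f-u|_N\le2D'+\lambda$. Because $\omega_U^\star(x)$ is feasible in (3),
$$|\hat g\omega-u|_N\le2|\bar f-u|_N\le4D'+2\lambda.$$
Passing back to the exact seminorm costs $2\lambda$, and rounding costs $\lambda$. Thus
$$e(x)\le4D(x)+9\lambda+4\lambda/\rho.\tag{7}$$

Use (7) when $x$ and $b$ are both covered, and (6) otherwise. The latter case has probability at most $2\lambda$ under $P_U$. We have $\mathbb E_x[1/\rho]\le1$. Moreover, $P_U=\rho P_AP_B$ and $\zeta_{A,B}=\rho\zeta_U$, so Lemma 9 gives
$$\mathbb E_x[\mathbf 1\{b\text{ covered}\}D(x)]\le\mathcal E_A+2\mathcal E_B+6\lambda.$$
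Altogether,
$$\mathbb E_x[e(x)]\le8\lambda+4(\mathcal E_A+2\mathcal E_B+6\lambda)+13\lambda=4\mathcal E_A+8\mathcal E_B+45\lambda.\qquad∎$$

**Conclusion.** With $R=r^3$, $H=3\lceil\log_{3/2}n\rceil$ and $K=m(m+1)$, set
$$\lambda=\Big\lceil\frac{6n\,12^H}{\varepsilon}\Big\rceil^{-1},\qquad m=\Big\lceil\frac{8n^2(2R+|\Sigma|)}{\lambda\delta}\Big\rceil,\qquad S=4n^2|\mathcal C|^2,$$
$$N=\Big\lceil\Big(\frac{32SKR}{\lambda\delta}\Big)^3\Big\rceil,\qquad \alpha=\frac\lambda{2K},\qquad \beta=\frac\delta{4SNK}.$$

*Proof of Theorem 6.* The hierarchies $\mathcal B_t$ have at most $2n^2$ nodes in total. Consider three events.

1. *Coverage.* At each internal node, the uncovered strings have mass at most $\lambda$. At each leaf, the tokens that are not anchors have mass at most $\lambda$; the remaining tokens are covered. The first mass has expectation at most $2R/m$ by Lemma 2. The second has expectation $\sum_oP_U(o)(1-P_U(o))^m\le|\Sigma|/m$. By Markov's inequality, this event fails with probability at most $\delta/4$.
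2. *Sketches.* All relevant sketches are accurate. Each node has at most $|\mathcal U_t|+3\le2|\mathcal C|^2$ of them, so there are at most $S$ in total. By Lemma 8, this event fails with probability at most $\delta/2$.
3. *Next-token estimates.* The at most $nm$ direct estimates in Algorithm 1 have their stated accuracy. Polynomially many queries make the failure probability at most $\delta/4$.

Assume that all three events hold. At a leaf of $\mathcal B_t$ we have $\mathcal E_U\le\lambda$.

At an internal node with children $A,B$, the algorithm considers $\omega^{A,B}$, and it estimates the error of every candidate to within $\lambda$. Whichever split it selects, Lemma 5 gives
$$\mathcal E_U\le4\mathcal E_A+8\mathcal E_B+47\lambda.$$
By induction, a node of height $h$ satisfies $\mathcal E_U\le(6\cdot12^h-5)\lambda$.

At the root $U=[t-1]$, the context is the single token $x_t$. So $\sum_i\omega_U(x)_i\tilde p_i$ is within $e_U(x)+\lambda$ of $p(\cdot\mid x)$ in $\ell_1$. Passing to a nearest probability vector at most doubles this distance. Therefore
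$$\mathbb E_{x\sim\mathbb P}\|\hat p(\cdot\mid x_{<t})-p(\cdot\mid x_{<t})\|_1\le12^{H+1}\lambda,$$
and the same bound holds for $t=1$. Lemma 10 now gives
$$\mathrm{TV}(\hat{\mathbb P},\mathbb P)\le6n\,12^H\lambda\le\varepsilon.$$

It remains to bound the running time. Since $12^H\le12^3n^{19}$, the quantities $m,N,1/\lambda,1/\alpha,1/\beta$ are all polynomial. There are at most $n\max_t|\mathcal U_t|^2$ splits, each with four sketches. Evaluating a stored map takes fewer than $n$ merges, and each merge solves two linear programs on stored data. The ratio estimates are rationals of polynomial bit length, and rounding keeps all messages on a fixed grid. Every linear program therefore has polynomial bit length. ∎

**Remark (misspecification).** Suppose that the oracle represents a distribution $\mathbb P^\circ$ with $\|\mathbb P^\circ-\mathbb P\|_1\le\eta_0$, where $\mathbb P$ satisfies Assumption 1. The oracle enters the proof in three places.

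- Each sample used as an anchor or as an argument of a sketch can be coupled with a sample from $\mathbb P$, with failure probability at most $\eta_0$.
- In Lemma 4, the bound on $\mathbb E\|\tilde P-P\|_1$ grows by $\eta_0$.
- The next-token law at a random anchor changes by at most $2\eta_0$ in expected $\ell_1$ distance.

The algorithm uses polynomially many samples, and all its tolerances are inverse polynomial. After adjusting constants, Theorem 6 thus holds whenever $\eta_0$ is below a fixed inverse polynomial in its parameters.

## D Technical Lemmas

**Lemma 10 (hybrid bound).** *If distributions $P,P'$ on $\Sigma^t$ have next-token kernels $p,p'$, then*
$$\|P-P'\|_1\le\sum_{s=1}^t\mathbb E_{x\sim P}\|p(\cdot\mid x_{<s})-p'(\cdot\mid x_{<s})\|_1.$$

*Proof.* Let the $s$-th hybrid use $p$ for the first $s$ tokens and $p'$ afterward. The $\ell_1$ distance between hybrids $s-1$ and $s$ is exactly the $s$-th summand. ∎

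**Lemma 11 (symmetrization and contraction).** *Let $Z_1,\dots,Z_N$ be independent copies of an integrable random vector $Z$, and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. Then*
$$\mathbb E\sup_{\|y\|_\infty\le1}\Big|\frac1N\sum_k|y^\top Z_k|-\mathbb E|y^\top Z|\Big|\le4\,\mathbb E\Big\|\frac1N\sum_k\sigma_kZ_k\Big\|_1.$$

*Proof.* Apply symmetrization, and then the contraction inequality for the map $u\mapsto|u|$. Each costs a factor of two (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). The remaining supremum over $y$ is the $\ell_1$ norm. ∎
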